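# Regularization paths for piecewise monotone estimation in multi-parameter exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one-parameter exponential families, Matsuda and Miyatake compute the regularization path of nearly isotonic estimation by merging clusters, and minimize AIC over its at most $n-1$ knots. We determine how far this extends when the natural parameter is a vector and each coordinate receives the same penalty. A regular minimal family has only two possibilities. Either it is a product of one-parameter families, or its worst-case path has $n^{\Omega(\log n)}$ knots, even with weights arbitrarily close to equal. This order is sharp: for the bivariate normal with known covariance and nonzero correlation, the worst case over data and weights is $n^{\Theta(\log n)}$. For the four-category multinomial, with unequal numbers of trials and counts written in binary, minimizing AIC is NP-hard.

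## 1 Introduction

Many parameter sequences increase except at a few change-points. Tibshirani et al. (2011) estimated such a sequence of normal means by nearly isotonic regression, which penalizes each decrease by its size. Matsuda and Miyatake (2021) extended the method to one-parameter exponential families with arbitrary weights. Their Lemma 1 states that adjacent estimates that agree at one value of the regularization parameter agree at all larger values. Hence the path has at most $n-1$ knots, and AIC can be minimized by listing them.

Their theory covers the binomial but not the trinomial. It covers an unknown normal mean or an unknown normal variance, but not both. Yet the duality between natural and expectation parameters, on which it rests, holds in every dimension.

In this study, we ask whether the restriction to one parameter is necessary. Let $X_1,\dots,X_n\in\mathbb R^d$ be independent with densities $h_i(x_i)\exp(\theta_i^\top x_i-w_i\psi(\theta_i))$, and consider

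$$
\hat\theta(\lambda)=\operatorname*{argmin}_{\theta}\ \sum_{i=1}^n\big(w_i\psi(\theta_i)-\theta_i^\top x_i\big)+\lambda\sum_{i=1}^{n-1}\sum_{a=1}^d(\theta_{i,a}-\theta_{i+1,a})_+ . \tag{1}
$$

The pair $(i,a)$ is *joined* if $\hat\theta_{i,a}=\hat\theta_{i+1,a}$, and *split* otherwise. A *knot* is a value $\lambda>0$ at which the set of joined pairs is not locally constant. We prove three worst-case results.

- Unless the (regular, minimal) family is a product of one-parameter families, a single pair can join and split $n^{(1/8-o(1))\log_2n}$ times, with all weights arbitrarily close to one (Theorem 1).
- For the bivariate normal with known covariance, there are at most $n^{(10+o(1))\log_2n}$ knots, whatever the weights (Theorem 2).
- For the four-category multinomial with unrestricted numbers of trials, the path can be exponentially long and minimizing AIC is NP-hard (Theorem 3).

Exponentially long paths are known for support vector machines (Gärtner et al., 2012) and the lasso (Mairal and Yu, 2012), where the design is chosen adversarially. Here the family and the chain are fixed. The closest earlier result that we know is due to Bento et al. (2018): the scalar fused lasso with edge-dependent penalties has $\Theta(n^2)$ segments in the worst case. Recently, Pastukhov (2026) asked for a path algorithm for nearly isotonic regression with an added quadratic penalty. The normal case of (1) is an instance of that problem, so Theorem 1 rules out listing its knots in polynomial time.

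Section 2 presents the results and Section 3 gives concluding remarks. Four lemmas are proved in the Appendix.

## 2 Main results

The family is assumed regular and minimal, so that the natural parameter space $\Theta$ is open and $\nabla^2\psi$ is positive definite. Weights are positive. Data are *admissible* if every $x_i/w_i$ lies in $\nabla\psi(\Theta)$. For such data, (1) has a unique solution, which is continuous in $(x,w,\lambda)$.

### 2.1 Reduction to a string problem

The solution of (1) is characterized by the existence of $u_0,\dots,u_n\in\mathbb R^d$ with $u_0=u_n=0$ and

$$
u_i-u_{i-1}=x_i-w_i\nabla\psi(\theta_i)\qquad(1\le i\le n), \tag{2}
$$

$$
u_{i,a}\ \begin{cases}=\lambda&(\theta_{i,a}>\theta_{i+1,a})\\ =0&(\theta_{i,a}<\theta_{i+1,a})\\ \in[0,\lambda]&(\theta_{i,a}=\theta_{i+1,a})\end{cases}\qquad(1\le i<n). \tag{3}
$$

We call a pair *firmly joined* if $0<u_{i,a}<\lambda$. Being firmly joined and being split both survive small perturbations.

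Fix $\theta^*\in\Theta$ and put $\Sigma=\nabla^2\psi(\theta^*)$, $G=\Sigma^{-1}$ and $\|v\|^2=v^\top Gv$. The *normal problem* is (1) with $\psi(\theta)=\theta^\top\Sigma\theta/2$. The next lemma, proved in Appendix A, transfers examples from it to the original family.

**Lemma 1.** *There is a constant $C=C(\psi,\theta^*)$ with the following property. Let $(\theta,u)$ solve the normal problem for $(x,w,\lambda)$, and let $D\ge2$ bound $n,\lambda,|x_i|,w_i$ and $1/w_i$. Let $0<\tau\le D^{-C}$, and let $x'$ differ from $x$ by at most $\tau$ in each coordinate. Then the data $w_i\nabla\psi(\theta^*)+\tau x_i'$ are admissible, and their solution $(\theta',u')$ at $\tau\lambda$ satisfies*

$$
|(\theta_i'-\theta^*)/\tau-\theta_i|+|u_i'/\tau-u_i|\le\tau D^C\quad\text{for all }i.
$$

We construct normal examples through a version of the usual taut string dual. A *string problem* with parameter $s\in\mathbb R$ minimizes

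$$
E(v)=\sum_{i=1}^n\frac{\|v_i-v_{i-1}\|^2}{2w_i},\qquad v_0=v_n=0 .
$$

Each coordinate $v_{i,a}$ is of one of three kinds, where the constant $b$ may depend on $(i,a)$:

- *free*;
- a *pin*, constrained by $v_{i,a}=b$ or by $v_{i,a}=b+s$;
- a *stop*, constrained by $v_{i,a}\ge b$ or by $v_{i,a}\le b+s$.

At the solution $v(s)$, a stop is *slack* if its inequality is strict. It is *loaded* if its *reaction* $\partial E/\partial v_{i,a}$ is nonzero.

**Lemma 2.** *For every string problem and $S>0$, there are $\Lambda>S$ and data for the normal problem, with the same weights, such that the following holds at $\lambda=\Lambda+s$ for $|s|\le S$. Free coordinates and slack stops are firmly joined pairs. Pins and loaded stops are split pairs.*

*Proof.* Given vectors $c_i,f_i$ with $c_0=c_n=0$, take

$$
x_i=c_i-c_{i-1}+w_i\Sigma(f_1+\dots+f_{i-1}). \tag{4}
$$

With $v=u-c$, equation (2) gives

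$$
\theta_{i+1}-\theta_i=\partial E/\partial v_i+f_i . \tag{5}
$$

Set $c_{i,a}=\Lambda/2$ at free coordinates, $c_{i,a}=-b$ where the bound is $b$, and $c_{i,a}=\Lambda-b$ where it is $b+s$. Set $f_{i,a}=F$ at pins to $b$, $f_{i,a}=-F$ at pins to $b+s$, and $f_{i,a}=0$ elsewhere.

Let $\Lambda/8$ exceed $S$, all $|b|$ and all $|v_{i,a}(s)|$ for $|s|\le S$. Let $F$ exceed the absolute values of all reactions on this range. Then $u=v(s)+c$ satisfies (3), by (5) and the optimality conditions of the string problem. The claims follow from the values of $u$ and from (5). ∎

### 2.2 Lower bound on the number of knots

The coupling of two coordinates lets a string imitate the scalar system

$$
\rho(2t_j-t_{j-1}-t_{j+1})+\chi_j(t_j)=\ell_j(s)\quad(1\le j\le m),\qquad t_0=t_{m+1}=0. \tag{6}
$$

Here each $\ell_j$ is affine, and $\chi_j(t)$ is one of $t$, $\min(t,0)$ and $\max(t,0)$. We require the sites with nonlinear $\chi_j$ to lie in $\{2,\dots,m-1\}$ and to be at least three apart. The system is the stationarity condition of a strongly convex function, so it has a unique solution.

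**Lemma 3.** *Suppose that $G$ is not diagonal, and let $0<\varepsilon<1$. There are an integer $N$ and $\rho\in(0,1/2]$ such that every system (6) has an associated string problem with $n=(m+1)N$ and weights in $[1-\varepsilon,1+\varepsilon]$. Each site with $\chi_j(t)=\min(t,0)$ corresponds to a stop, which is slack when $t_j(s)>0$ and loaded when $t_j(s)<0$.*

The maps that we extract from (6) are increasing, so they cannot fold an interval onto itself. The following lemma shows that they can still create superpolynomially many oscillations. Write $\phi_+(t)=\max(t,\kappa t)$ and $\phi_-(t)=\min(t,\kappa t)$.

**Lemma 4.** *Let $\kappa$ range over a compact subset of $(0,1)$. There is a constant $C>1$ such that, for every such $\kappa$ and every $J\ge1$, with $P=J2^J$, there is a recursion*

$$
h_0=0,\qquad h_l=\phi_l(h_{l-1}+a_l+b_ls)\quad(1\le l\le p)
$$

*with $p\le P$, $\phi_l\in\{\phi_+,\phi_-\}$, $\phi_p=\phi_+$ and $|a_l|,|b_l|\le C^P$. Its output $h_p(s)$ has alternating signs, and absolute value at least $C^{-P}$, at $2^{J(J+1)/2}+1$ increasing points of $[-1,1]$.*

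These lemmas are proved in Appendices B and C. We call the family a *product family* if $\nabla^2\psi$ is diagonal throughout $\Theta$. Equivalently, the coordinates of the sufficient statistic are independent.

**Theorem 1.** *For a product family, the path of (1) has at most $d(n-1)$ knots. For every other regular minimal family and every fixed $\varepsilon\in(0,1)$, there are weights in $[1-\varepsilon,1+\varepsilon]$ and admissible data for which one pair alternates between firmly joined and split at least*

$$
n^{(1/8-o(1))\log_2n}\qquad(n\to\infty)
$$

*times as $\lambda$ increases. In particular, the path has at least this many knots.*

*Proof.* For a product family, (1) separates into $d$ one-parameter problems, and Lemma 1 of Matsuda and Miyatake (2021) applies to each.

Otherwise, choose $\theta^*$ so that $G$ is not diagonal, and take $N,\rho$ from Lemma 3. Let $L\ge3$ and $m=(p+1)L-1$. Place the nonlinear sites of (6) at $L,2L,\dots,pL$, and set $\ell_j=0$ elsewhere.

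To eliminate the linear sites, let $U$ solve

$$
\rho(2U_j-U_{j-1}-U_{j+1})+U_j=0\quad(0<j<L),\qquad U_0=1,\quad U_L=0 .
$$

Backward induction gives $0<U_j\le\rho U_{j-1}$ for $0<j<L$. The values $T_l=t_{lL}$ satisfy

$$
AT_l+\chi_{lL}(T_l)=B(T_{l-1}+T_{l+1})+\ell_{lL}(s),
$$

where $A=2\rho(1-U_1)\in[\rho,2\rho]$ and $0<B=\rho U_{L-1}\le\rho^L$.

Put $\kappa=A/(A+1)$, which lies in a compact subset of $(0,1)$ independent of $L$. The inverse of $t\mapsto At+\min(t,0)$ is $\phi_+/A$, and that of $t\mapsto At+\max(t,0)$ is $\phi_-/A$. Take the recursion of Lemma 4 and choose $\chi_{lL}$ to match $\phi_l$. With $\omega=B/A\le\rho^{L-1}$, set $\ell_{lL}(s)=A\omega^l(a_l+b_ls)$. By positive homogeneity, $H_l=T_l/\omega^l$ satisfies

$$
H_l=\phi_l(H_{l-1}+\omega^2H_{l+1}+a_l+b_ls),\qquad H_0=H_{p+1}=0 .
$$

Each $\phi_l$ is 1-Lipschitz, and $|h_l|\le2PC^P$ for $|s|\le1$. Hence $e=\max_l|H_l-h_l|$ obeys

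$$
e\le P\omega^2(2PC^P+e).
$$

Take $L=C'P$ for a large integer constant $C'$. This choice can be made before $\kappa$ is known, because $C$ is uniform in $\kappa$. Then $e<C^{-P}$, so $T_p(s)$ changes sign at least $2^{J(J+1)/2}$ times.

Lemmas 3 and 2 turn these sign changes into alternations of one pair in a normal problem. Lemma 1, with $\tau$ small, transfers them to the given family. The length is $(p+1)LN=O(J^24^J)$, and we can lengthen the string by adding nodes pinned to zero, with unit weights. For a given $n$ we may therefore take $J=(1/2-o(1))\log_2n$. ∎

**Corollary 1.** *The lower bound holds for the multinomial with at least three categories, the normal with unknown mean and variance, the gamma with unknown shape and scale, and the normal with known non-diagonal covariance.*

**Remark 1.** The examples occur under sampling, including in discrete families. They form an open set, so the weights can be taken rational. For $M$ such that every $Mw_i$ is an integer, let $X_i$ be the sum of $Mw_i$ independent draws with mean $x_i/w_i$. Multiplying $(x,w,\lambda)$ by $M$ does not change the solution of (1). By the law of large numbers, the alternations occur with probability tending to one as $M\to\infty$.

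### 2.3 Upper bound for the bivariate normal

We now show that the order $\log n$ of the exponent cannot be improved in general. Consider the normal problem with $d=2$. A *local solution* on $\{l,\dots,r\}$ consists of $\theta_l,\dots,\theta_r$ and $u_{l-1},\dots,u_r$ satisfying (2) for $l\le i\le r$ and (3) for $l\le i<r$. The end values $u_{l-1}$ and $u_r$ are unrestricted. The following lemma is proved in Appendix D.

**Lemma 5.** *Let $\theta,\theta'$ be local solutions on the same segment at the same $\lambda$. For each $a\in\{1,2\}$, the sequence $(\theta_{i,a}-\theta_{i+1,a})-(\theta'_{i,a}-\theta'_{i+1,a})$ changes sign at most four times, ignoring zeros.*

We combine it with a halving argument modeled on that of Gusfield (1980) for parametric shortest paths. That problem also has worst-case complexity $n^{\Theta(\log n)}$ (Carstensen, 1983).

**Theorem 2.** *For the bivariate normal with known covariance, and for all data and positive weights, the path has at most $9\cdot2^{10J^2+11J}$ knots, where $J=\lceil\log_2n\rceil$. Consequently, for every nonzero correlation, the worst case over data and weights is $n^{\Theta(\log n)}$.*

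*Proof.* The *pattern* of a local solution is the array of signs of $\theta_{i,a}-\theta_{i+1,a}$. First fix $\lambda$ and a segment with $r-l\le m$. For each $a$, the sets $\{i:\theta_{i,a}>\theta_{i+1,a}\}$ arising from local solutions cannot shatter six indices. Indeed, two complementary alternating traces would give five sign changes in Lemma 5. By Sauer's lemma (Sauer, 1972), there are at most $\sum_{j\le5}\binom mj\le(m+1)^5$ such sets. The same holds with $<$ in place of $>$. Thus at most $(m+1)^{20}$ patterns occur at each $\lambda$.

For a fixed pattern, (2) and (3) are linear equations and inequalities in $(\theta,u,\lambda)$. The values of $\lambda$ at which the pattern occurs therefore form an interval. Let $Q(m)$ be the largest total number of patterns, over all $\lambda>0$, on a segment with $r-l\le m$.

Cut a segment with $r-l\le2m$ into two halves sharing one site. Each of its patterns is a pair of patterns of the halves whose intervals intersect. Choose a point in each nonempty intersection, and shrink each interval to the convex hull of its chosen points. Of two intersecting compact intervals, one contains the left endpoint of the other. Each endpoint lies in at most $(m+1)^{20}$ intervals from the other half. Hence

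$$
Q(2m)\le2(m+1)^{20}Q(m),\qquad Q(1)\le9,
$$

and $Q(2^J)\le9\cdot2^{J+10J(J+1)}$.

Each pattern of the actual path also occupies an interval, because the extra conditions $u_0=u_n=0$ are linear. So there are fewer knots than patterns. Theorem 1 supplies the lower bound. ∎

### 2.4 Information criterion

A long path does not by itself exclude a fast way of finding its best point. The criterion of Matsuda and Miyatake (2021) extends to (1) as

$$
\mathrm{AIC}(\lambda)=\mathrm{Dev}(\lambda)+2K_\lambda ,
$$

up to a term independent of $\lambda$. Here $\mathrm{Dev}$ is the deviance, and $K_\lambda$ is the total number of joined pieces, which is $d$ plus the number of split pairs. The deviance is nondecreasing in $\lambda$, and being joined is a closed condition. Minimizing over all $\lambda\ge0$ is therefore the same as minimizing over zero and the knots.

The next proof uses two known devices. Geometrically varying weights make a quadratic program evaluate a circuit (see Fearnley et al., 2023), and repeated folding creates exponentially many pieces (see Li et al., 2026). The point is to realize a fold within the fixed multinomial geometry.

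**Theorem 3.** *Consider the four-category multinomial, with $\theta_a=\log(\pi_a/\pi_4)$ for $a=1,2,3$, where $w_i$ is the number of trials and all counts are positive integers written in binary. It is NP-hard to approximate $\inf_{\lambda\ge0}\mathrm{AIC}(\lambda)$ within additive error one. Moreover, the path can have $2^{\Omega(n)}$ knots.*

*Proof.* We reduce from Subset Sum, which is NP-complete (Karp, 1972): given positive integers $q_0,\dots,q_k$, decide whether $q_0=\sum_{j=1}^k\epsilon_jq_j$ for some $\epsilon\in\{0,1\}^k$. Call a positive number *moderate* if the absolute value of its logarithm is polynomially bounded in the input size.

*Step 1: a fold.* Let $r=\sqrt5-2$, so that $r^2+4r=1$, and put $\mu=r^2$. Choose $\theta^*$ with $\pi_1=\pi_2=\pi_3=r/(1+r)$. The projection $P_a$ onto $\{v_a=0\}$ in the norm $\|\cdot\|$ subtracts $v_a/\Sigma_{aa}$ times column $a$ of $\Sigma$. It thus sets coordinate $a$ to zero and adds $rv_a$ to the other two. For $\nu=P_1(1,1,-1)=(0,1+r,r-1)$, we find

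$$
P_2\nu=(r+r^2,0,-2r),\qquad P_3P_2\nu=(r-r^2,-2r^2,0),\qquad P_1P_3P_2\nu=-\mu\nu .
$$

Use the coordinates $\tilde v=v-(0,0,s)$. Project successively onto

$$
\{\tilde v_2\ge0\},\qquad\{\tilde v_3\le0\},\qquad\{\tilde v_1=0\}. \tag{7}
$$

The point $t\nu$ does not move if $t\ge0$, and it undergoes $P_2,P_3,P_1$ if $t<0$. So it is sent to $V(t)\nu$, where $V(t)=\max(t,-\mu t)$. With equalities throughout (7), it is sent to $-\mu t\nu$. All these sets, and their translates by multiples of $\nu$, are allowed constraints for a node of a string.

Say that a chain of nodes *computes* $f(s)$ if successive projection onto their constraint sets ends at $\tilde v=(\alpha f(s)+\beta)\nu$, with constants $\alpha>0$ and $\beta$. The pinned node $v=(s,s,0)$ followed by $\{\tilde v_1=0\}$ computes $s$. Three more nodes turn $f$ into $-f$, or into $V(f-b)$ for any constant $b$. In particular, we can apply

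$$
H(t)=\mu^{-1}V\big(b_0-V(t-\tfrac12)\big)+b_0-\tfrac12,\qquad b_0=\frac{\mu}{1+\mu}.
$$

Direct substitution gives $H(t)=t$ for $|t|\le0.4$ and $H(t)=t-1$ for $|t-1|\le0.4$.

*Step 2: encoding.* Let $\bar q=\sum_{j=0}^kq_j$, $m_j=10^{k+1-j}\bar q$ and $m_j'=m_j+q_j$. Define

$$
t_0=s,\quad t_j=m_jH(t_{j-1}/m_j),\qquad t_0'=s+q_0,\quad t_j'=m_j'H(t_{j-1}'/m_j').
$$

For a tolerance $\eta$, consider the conditions

$$
\operatorname{dist}(t_{j-1},\{0,m_j\})\le\eta m_j\quad(1\le j\le k),\qquad|t_k|\le\eta,\qquad|t_k'|\le\eta. \tag{8}
$$

Suppose that the first $k$ conditions hold with $\eta=1/4$, and let $\epsilon_jm_j$ be the point of $\{0,m_j\}$ nearest to $t_{j-1}$. Since $m_j/4+\bar q\le0.4m_j'$, induction gives

$$
t_j=s-\sum_{i\le j}\epsilon_im_i,\qquad t_j'-t_j=q_0-\sum_{i\le j}\epsilon_iq_i .
$$

If the instance has no solution, then no $s$ satisfies (8) with $\eta=1/4$, since $t_k'-t_k$ would be a nonzero integer. If $\epsilon$ is a solution, then $s^*=\sum_j\epsilon_jm_j$ satisfies (8) with $\eta=1/9$.

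Now take $\eta=1/5$. Condition (8) involves $2k+2$ intervals. Write each as two one-sided inequalities, which we call *tests*. In a solvable instance, all but $k$ tests hold at $s^*$ with margin at least $1/20$. In an unsolvable instance, at every $s$ at least $k+1$ tests fail with that margin. Indeed, each of the first $k$ conditions always contributes one failure, and a condition violated at $\eta=1/4$ contributes one more.

*Step 3: the string.* For each test, build a chain whose output $t\nu$ has $t>b$ exactly when the test holds strictly. Let $n_0$ be the total number of stops in these chains, and put $M=n_0+3$. Append to each chain $M$ copies of the two nodes $\{\tilde v_2\ge b\nu_2\}$, $\{\tilde v_1=0\}$.

If $t>b$, the point does not move and all $M$ inequalities are strict. If $t<b$, each copy multiplies the negative quantity $\tilde v_2-b\nu_2$ by $r^2$, so all $M$ inequalities are violated on arrival. At the margins of Step 2, these slacks and violations are moderate.

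Concatenate the chains, which is possible because each starts with a fully pinned node. Let $v_i^0$ be the successive projections and put $S=8m_1$, so that $0\le s^*\le S/4$. Projections are nonexpansive, so $\|v_i^0\|$ has a moderate bound $B$ on $|s|\le S$.

Give this string, of length $n_1$, the weights $w_i=R^i$. Its solution $v_i$ is the projection of $(Rv_{i-1}+v_{i+1})/(R+1)$ onto the constraint set of node $i$. Hence $e=\max_i\|v_i-v_i^0\|$ satisfies $e\le2n_1(B+e)/R$, and $e\le4n_1B/R$ once $R\ge4n_1$. Also,

$$
w_i\,\partial E/\partial v_i=G(v_i-v_{i-1})+G(v_i-v_{i+1})/R .
$$

At an appended stop, the second coordinate of $G(v_i^0-v_{i-1}^0)$ is the violation divided by $\Sigma_{22}$. So for a moderate integer $R$, the $M$ stops of a test are slack when it holds with margin, and loaded when it fails with margin. The slacks and reactions are moderate. Apply the construction of Lemma 2 with a moderate $\Lambda$.

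*Step 4: other values of $\lambda$.* Put $\gamma=G_{12}/G_{22}$, which is positive for the multinomial. We extend the data (4) with unit weights, alternating two kinds of nodes:

- *separators*, with $c_i=0$ and $f_i=(F,F,F)$;
- *window nodes*, with $c_i=(0,\beta,0)$ and $f_i=(-F,0,F)$.

We start with a separator at $n_1$ and end with a separator. We use $(k+1)M$ window nodes with $\beta=(1+\gamma)(\Lambda-S/2)$, and as many with $\beta=\gamma(\Lambda+S/2)$.

Let $n$ be the total length and $\Lambda^*=C_0n\Lambda$, for a large constant $C_0$. Choose a moderate $F$ exceeding $|\partial E/\partial v_{i,a}|+1$ whenever all coordinates of $u$ lie in $[0,\Lambda^*]$. For $\lambda\le\Lambda^*$, (5) shows that every pair with $f_{i,a}\ne0$ is split, with $u_{i,a}=0$ or $\lambda$ as prescribed. Let $n_2$ be the number of these pairs. In particular $u_{n_1}=0$, so Step 3 is unaffected. At a window node, (5) reads

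$$
\theta_{i+1,2}-\theta_{i,2}=2G_{22}(u_{i,2}-\beta+\gamma\lambda).
$$

Thus $u_{i,2}$ is the point of $[0,\lambda]$ nearest to $\beta-\gamma\lambda$. The pair is joined exactly when $\beta/(1+\gamma)\le\lambda\le\beta/\gamma$. Taking $\Lambda/S$ larger than a constant, all window pairs are firmly joined for $|\lambda-\Lambda|\le S/4$. At least $(k+1)M$ of them are split for $|\lambda-\Lambda|\ge S$.

Put $K^*=3+n_2+n_0+kM$. We have shown the following, with moderate margins in every pair whose status is used.

- In a solvable instance, $K_{\Lambda+s^*}\le K^*$.
- In an unsolvable instance, $K_\lambda\ge3+n_2+(k+1)M=K^*+3$ for all $\lambda\le\Lambda^*$.

*Step 5: deviance and counts.* The normal deviance is $\sum_i\|u_i-u_{i-1}\|^2/w_i$. For $\lambda\le\Lambda^*$ it lies between $c\lambda^2$ and $Cn\lambda^2$, where the lower bound comes from a window node. For $C_0$ large, we can therefore multiply $x$ and all values of $\lambda$ by a moderate factor so that the deviance is at most $1/2$ up to $2\Lambda$ and at least $6n+7$ at $\Lambda^*$.

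Let $1/\tau$ be a sufficiently large moderate integer. At site $i$, use $w_i/\tau^2$ trials, and obtain the first three counts by rounding $w_i\nabla\psi(\theta^*)/\tau^2+x_i/\tau$. By Lemma 1, all four counts are positive, and the solution at $\lambda/\tau$ preserves every status used above for $\lambda\le\Lambda^*$. Taylor's formula for $\psi$ and the same lemma show that the deviance changes by at most $1/2$.

A solvable instance therefore has $\inf\mathrm{AIC}\le2K^*+1$. An unsolvable one has $\inf\mathrm{AIC}\ge2K^*+6$, where values beyond $\Lambda^*$ are covered by monotonicity of the deviance and $K^*\le3n$. The large and small parameters can be taken to be powers of two with polynomial exponents, and all other arithmetic is in $\mathbb Q(\sqrt5)$. So the reduction takes polynomial time.

Finally, the chain for the single test $t_k\ge-1/5$, with one appended stop, has $O(k)$ nodes. Since $t_k=\pm1$ at $s=\sum_j\epsilon_jm_j\pm1$, that stop alternates at least $2^k$ times. Step 3, Lemma 2 and the rounding above give $2^{\Omega(n)}$ knots. ∎

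## 3 Conclusion

For the coordinatewise penalty (1), the linear bound on the number of knots extends exactly to products of one-parameter families. Every other regular minimal family has $n^{\Omega(\log n)}$ knots in the worst case, and the bivariate normal shows that this order is sharp. For four multinomial categories, avoiding the enumeration of knots cannot give a polynomial-time minimization of AIC unless P = NP.

These are worst-case results, and (1) remains a convex program for each fixed $\lambda$. Theorem 1 allows weights arbitrarily close to equal, but we do not know whether it holds for the bivariate normal with exactly equal weights. Theorem 3 uses very large and very unequal numbers of trials. The constant between $1/8$ and $10$ in the exponent, and the true order for the trinomial, also remain open.

## Appendix A. Proof of Lemma 1

By (2) and (3), $|\theta_i|=O(D^2)$. In (1), with the new data and parameter $\tau\lambda$, substitute $\theta^*+\tau\vartheta_i$ for the $i$th argument, drop a constant and divide by $\tau^2$. The result is the normal objective in $\vartheta$ plus a smooth remainder. By Taylor's formula, the gradient of the remainder is at most $\tau D^{C_1}$ on the unit ball around $\theta$.

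The normal objective is strongly convex with modulus at least $c/D$. Hence the minimizer of the sum over that ball is within $2\tau D^{C_1+1}/c$ of $\theta$. For $C$ large it is an interior point, and by convexity it is the global minimizer. Summing (2) gives the bound for $u'$. Admissibility holds because $\nabla\psi(\Theta)$ is open. ∎

## Appendix B. Proof of Lemma 3

Assume $G_{12}\ne0$, and pin all coordinates other than 1 and 2 to zero. Put $\gamma=G_{12}/G_{11}$. For a node with coordinates $(v_1,v_2)$, write $z=\gamma v_2$ and $y=v_1+z$. Then

$$
\|v\|^2=G_{11}(y^2+\delta z^2),\qquad\delta=\frac{G_{11}G_{22}-G_{12}^2}{G_{12}^2}>0 .
$$

Let $e_j=1$ at the sites with $\chi_j(t)=\max(t,0)$ and at their neighbors, and let $e_j=0$ elsewhere. Take $N\ge4$ and build the string as follows.

- At node $jN$, coordinate 2 is free. The quantity $v_1-b_j-e_js$ is constrained to be $=0$, $\ge0$ or $\le0$, according as $\chi_j(t)$ is $t$, $\min(t,0)$ or $\max(t,0)$.
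- Strictly between nodes $jN$ and $(j+1)N$, coordinate 1 is free. Coordinate 2 is pinned to $0$ for even $j$ and to $s$ for odd $j$.
- The two edges at node $jN$ have weights $1/(1+\alpha_j)$ on the side pinned to $s$ and $1/(1-\alpha_j)$ on the other side. The remaining weights in each stretch are equal and bring its total weight to $N$.

All weights lie in $[1-\varepsilon,1+\varepsilon]$ if every $|\alpha_j|\le\varepsilon/2$.

Let $y_j,z_j$ be the values at node $jN$, and put

$$
\zeta_j=z_j-\gamma(1+\alpha_j)s/2,\qquad\bar y_j=b_j+\{e_j+\gamma(1+\alpha_j)/2\}s .
$$

After minimizing over the intermediate nodes, $2E/G_{11}$ equals, up to a function of $s$,

$$
\frac1N\sum_{j=0}^m(y_{j+1}-y_j)^2+2\delta\sum_{j=1}^m\zeta_j^2 .
$$

The constrained quantity at node $jN$ is $y_j-\bar y_j-\zeta_j$, so the optimal $\zeta_j$ is $\chi_j(y_j-\bar y_j)$. Write $(\Delta y)_j=2y_j-y_{j-1}-y_{j+1}$ with zero end values, and set $\rho=1/(2\delta N)$. The optimal $y$ is the unique solution of

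$$
\rho(\Delta y)_j+\chi_j(y_j-\bar y_j)=0 . \tag{9}
$$

Let $\xi_j=e_j+\gamma/2$ and $\eta(s)=\rho^{-1}\Delta^{-1}\ell(s)$. Note that $(\Delta\xi)_j=0$ at nonlinear sites and $|(\Delta\xi)_j|\le2+|\gamma|$ everywhere. For $\tau>0$, choose $b_j$ and $\alpha_j$ so that

$$
\bar y=s\xi+s\rho\Delta\xi-\tau\eta(s).
$$

This requires $\gamma\alpha_j/2=\rho(\Delta\xi)_j-\tau\,d\eta_j/ds$. First take $N$ large, depending only on $G$ and $\varepsilon$, and then take $\tau$ small. This gives $\rho\le1/2$ and $|\alpha_j|\le\varepsilon/2$.

If $t$ solves (6), substitution shows that $y=s\xi+\tau(t-\eta)$ solves (9). At a nonlinear site, $y_j-\bar y_j=\tau t_j$. When $\chi_j(t)=\min(t,0)$, the slack of the stop is therefore $\tau\max(t_j,0)$. Since coordinate 2 is free, the reaction is $-\partial E/\partial z_j=-2\delta G_{11}\tau\min(t_j,0)$. ∎

## Appendix C. Proof of Lemma 4

We compute a function, perturb the result, and undo the computation, as in reversible computing (Bennett, 1973).

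Put $\sigma=\kappa^{-1/2}$ and $c=(1-1/\sigma)/2$. For $k\ge2$ and $0<\eta\le1$, there is a continuous increasing $g$ with $k$ linear pieces, of slopes alternately $\sigma$ and $1/\sigma$, such that $g(t)-t$ takes the values $\mp c\eta/k$ alternately at $k+1$ increasing points of $[0,\eta]$. The inner $k-1$ points are its kinks. Such a $g$ exists because each swing needs an interval of length at most $\eta/k$.

Let $g_j$ be this function for $k=2^j$ and $\eta=\eta_{j-1}$, where

$$
\eta_0=1,\qquad\eta_j=c\,2^{-j}\sigma^{-2^{j-1}}\eta_{j-1}.
$$

Define increasing bijections of $\mathbb R$, and their values at zero, by

$$
\Phi_0^s(t)=t+s,\qquad\Phi_j^s=(\Phi_{j-1}^s)^{-1}\circ g_j\circ\Phi_{j-1}^s,\qquad F_j(s)=\Phi_j^s(0).
$$

We claim that $F_j$ alternates at least $2^{j(j+1)/2}$ times on $[-1,1]$ between values $\le-\eta_j$ and values $\ge\eta_j$. This is clear for $F_0(s)=s$. For the induction step, note that

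$$
\Phi_{j-1}^s(F_j(s))-\Phi_{j-1}^s(0)=g_j(F_{j-1}(s))-F_{j-1}(s).
$$

The map $\Phi_{j-1}^s$ consists of translations and $2^{j-1}-1$ maps $g_i^{\pm1}$, so its slopes are positive and at most $\sigma^{2^{j-1}}$. Hence $F_j(s)$ has the sign of the right side and at least $\sigma^{-2^{j-1}}$ times its size. During each alternation, the continuous function $F_{j-1}$ passes the $2^j+1$ marked points of $g_j$ in order. This yields $2^j$ alternations of $F_j$ and proves the claim. Also, $\log(1/\eta_J)=O(2^J)$.

It remains to put $F_J$ in the stated form. Insert the kinks of $g_j^{\pm1}$ from left to right. This writes it as an increasing affine map followed by $2^j-1$ maps of the form

$$
t\mapsto b+\phi_-(t-b)\quad\text{or}\quad t\mapsto b+\kappa^{-1}\phi_+(t-b),\qquad|b|\le2 .
$$

The number of maps $\phi_\pm$ in $\Phi_j^s$, or in its inverse, satisfies $p_j=2p_{j-1}+2^j-1$ with $p_0=0$. Thus $p_J=(J-1)2^J+1$. Appending one $\phi_+$ gives $p=p_J+1\le P$.

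The whole composition contains $O(P)$ maps with bounded coefficients, and their slopes are bounded away from zero. Pulling the positive factors through the homogeneous maps $\phi_\pm$ gives the stated recursion. Its coefficients are at most $e^{O(P)}$, and $h_p$ is $\phi_+(F_J)$ times a constant that is at least $e^{-O(P)}$. ∎

## Appendix D. Proof of Lemma 5

Put $v=u-u'$, $p=\theta'-\theta$ and $D_i=p_{i+1}-p_i$, so that $D_{i,a}$ is the sequence in question. By (2) and (3),

$$
v_i-v_{i-1}=w_i\Sigma p_i,\qquad v_{i,a}D_{i,a}\ge0 .
$$

Hence $(1-t_{i,a})D_{i,a}=t_{i,a}v_{i,a}$ for some $t_{i,a}\in[0,1]$.

*Reduction to a generic case.* Given $t$ and the end values $v_{l-1},v_r$, these equations form a square linear system. It is nonsingular for all $t_{i,a}\in[0,1]$. Indeed, with zero end values, summation by parts gives

$$
\sum_iw_ip_i^\top\Sigma p_i=-\sum_iv_i^\top D_i\le0,
$$

so $p=0$ and $v=0$. The solution is therefore continuous in $t$. Strict sign changes survive perturbation, so we may assume $D_i=R_iv_i$ with $R_i$ diagonal and positive.

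Now $(v_{l-1},p_l)\mapsto(v_{i-1},v_i)$ is a linear bijection for each $i$. After perturbing the initial values, we may assume that the polygon $v_{l-1},\dots,v_r$ avoids the origin and has no vertex on an axis. It suffices to show that it crosses the axes at most four times in total.

*Counting crossings.* Changing the sign of the second coordinate if necessary, assume $\Sigma_{12}\le0$. Then $G$ has nonnegative entries. The polygon moves with velocity $z=\Sigma p$. At a vertex $v_i$, the vector $p$ jumps by $R_iv_i$, which has the signs of $v_i$. In the quadrants $(+,-)$ and $(-,+)$, the jump $\Sigma R_iv_i$ of $z$ also has the signs of $v_i$.

At most one crossing precedes the first crossing into one of these two quadrants. By symmetry, suppose that this crossing goes from $(-,-)$ to $(+,-)$.

1. On entry $z_1>0$, and $z_1$ can only increase in this quadrant. So the polygon can leave only for $(+,+)$. At that moment $z>0$ coordinatewise, and hence $p=Gz>0$.
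2. In $(+,+)$, the vector $p$ stays positive. If the polygon leaves, say for $(+,-)$, then $z_2<0$. Since $Gz=p>0$, we have $z_1>0$.
3. From then on $z$ keeps the signs $(+,-)$, so the polygon never leaves that quadrant.

An exit to $(-,+)$ in the second step is symmetric. The total is therefore at most four crossings. ∎
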